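# Full Abstraction for Erased System F via Hygienic Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

A contract can stand in for a missing component, and so can a type. At polymorphic types the two disagree. Behind the usual sealing contract, untyped code can do things that no typed code can do. This is how Devriese, Patrignani and Piessens refuted the conjecture of Sumii and Pierce that type erasure with sealing is fully abstract.

We present *hygienic contracts*, which remove the disagreement for call-by-value System F with recursive and existential types. They accept the erasure of every well-typed component. Conversely, any outcome that a closed untyped component produces behind its contract is also produced by some well-typed component. The untyped code supplies no type information. It may use seals of its own, but it has no mutable state or control operators. The proof executes the untyped code symbolically and shows that the residual program is well typed.

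The contracts can be written as ordinary wrappers in an untyped language with shape tests and with seals that can be compared by age. Erasure followed by wrapping is then a fully abstract compiler. Without ages this is impossible: at one fixed type, no wrapper is fully abstract if it accepts erased well-typed code and only adds errors, leaving the number of calls unchanged.

## 1. Polymorphic contracts as symbolic values

A verifier that sees only part of a program needs a description of the rest. Tobin-Hochstadt and Van Horn [2012] use two such descriptions as symbolic values. In their typed calculus, an unknown component is any value of a given type. In their untyped calculus, it is any value at all, placed behind a contract. One would like the contract for a type to describe the same behaviors as the type itself. A module verified against typed components would then stay correct when linked with untyped ones.

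For polymorphic types, the standard contracts seal values of abstract type with fresh keys. Pierce and Sumii [2000; Sumii and Pierce 2004] conjectured that sealing preserves every contextual equivalence of System F. Devriese, Patrignani and Piessens [2018] found a counterexample, which Figure 1 presents as a verification problem.

```
Univ = ∃Y. ∀X. (X → Y) × (Y → X)

typed module     λp:Univ. case p of pack q ⇒
                   let (put, get) = q [1] in get (put ()); err

untyped import   pack (λ_. (λx.x, λy.y))
```
*Figure 1. A module that is safe for typed imports but unsafe under sealing.*

The type Y is chosen before X, so it cannot store a value of type X in a usable way. Devriese et al. prove that, for every typed import, the round trip never returns. The assertion `err` is therefore unreachable. The untyped import reaches it, and the sealing contract does not object, because the value comes back under the right key.

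We treat this failure as variable capture. A value passes through Y carrying a name that was out of scope when Y was chosen. On its way back, that name is identified with one currently in scope. The remedy for capture is renaming: whenever a value of type Y returns to untyped code, our contracts rename apart every seal in it that is younger than Y. The contract never has to learn which type Y stands for. It needs to know only when Y was chosen.

We begin with the two languages and the requirements on a wrapper (§2). We then define hygienic contracts and show that they accept all well-typed code (§3). Next we turn untyped components into typed ones by symbolic execution (§4). Finally we express the contracts as wrappers, show why the wrappers need ages (§5), and discuss earlier work (§6). The longer proofs are in the appendix.

**Contributions.** All results concern the languages of §2.

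1. We define contracts for every closed type of System F with recursive and existential types, and prove that they never change the outcome of erased well-typed code (Theorem 1).
2. We prove that closed untyped components behind these contracts produce exactly the outcomes of typed components. The contracts therefore preserve all contextual equivalences (Theorem 2 and its corollaries).
3. We give a fully abstract compiler, consisting of erasure and a type-directed wrapper, into an untyped sealing calculus with shape tests and age comparison. Attackers may use every feature that the wrapper uses (Theorem 3).
4. We prove that without age comparison, some type has no wrapper that is transparent, erasable and fully abstract in the sense of §2.3 (Theorem 4).

## 2. System F and its untyped clients

### 2.1 The typed language

The language F has the types

```
τ ::= α | 1 | τ × τ | τ + τ | μα.τ | ∃α.τ | τ → τ | ∀α.τ
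```

Its *constructors* c are `()`, pairing, `inl`, `inr`, `fold` and `pack_τ`. They are eliminated by `case`. Typing is standard. Evaluation is call-by-value and left to right, and Λα.M is a value. Recursive functions and a divergent term Ω are definable. We write M for terms and V for values.

A *program* is a closed term of type 1. We write Q⇓ when Q evaluates to a value. Terms are *equivalent*, M ≃ M′, when C[M]⇓ ⟺ C[M′]⇓ for every program context C.

To model assertions we sometimes allow a constant `err`, of every type, that aborts the program. An *outcome* o is either normal return or `err`, and we write Q⇓o. Terms do not contain `err` unless we say so.

### 2.2 The untyped language

*Plain* terms are built from variables, λ, application, the constructors and `case`, with no types. A mismatched `case` or an application of a non-function is stuck. The erasure |M| deletes types, with

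```
|Λα.M| = λ_.|M|          |M [τ]| = |M| ()
```

The language U adds the following to plain terms.

- *Sealing*, as in Sumii and Pierce [2004]. The term `new` returns a fresh key κ, and {v}_κ is v sealed with κ. Unsealing takes a key and returns the contents if the key matches. Otherwise it takes an else branch.
- *Shape tests*, which tell whether a value is a function, a key, a sealed value or a given constructor.
- *Age comparison*, `older`, which tells which of two keys was generated first.

We take keys to be numbers drawn from a global counter, observable only through these operations. We write e for terms and u, v for values. Equivalence is defined by termination, as in F. The language U⁻ is U without `older`.

### 2.3 What a wrapper should do

A *wrapper* for a closed type T is a closed untyped value W containing no keys. We ask for three properties.

**(W1) Transparency.** For closed values V : T and K : T → 1, if K V⇓ then |K| (W |V|)⇓.

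**(W2) Erasability.** For every closed value V : T and closed plain value u, if u (W |V|)⇓ then u |V|⇓. Moreover, each λ of u and of |V| is called equally often in the two runs.

**(W3) Full abstraction.** For closed M, M′ : T, we have M ≃ M′ in F if and only if W |M| ≃ W |M′| in the untyped language.

The first two properties are what make W a contract. Property (W1) lets existing code run unchanged, so the wrapper cannot demand type representations or source code from its client. Property (W2) says that the wrapper only adds errors. Ordinary sealing has (W1) and (W2) but lacks (W3).

## 3. Hygienic contracts

We first give the contracts their own reduction rules, in a calculus H that combines F and U.

### 3.1 Syntax

At each quantifier, one side chooses a type. The typed side chooses when it instantiates an imported ∀ or exports an ∃. The untyped side chooses, implicitly, in the other two cases. A *contract* σ is a type that may contain two kinds of atom:

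- #a stands for the a-th type chosen by the typed side.
- ?k stands for a type chosen by the untyped side when only #0, …, #(k−1) existed.

A *scope* θ = θ₀ … θ_{ℓ−1} lists the types that the atoms #a denote. We write θ|k for its first k entries. Types are only annotations: reduction depends on a scope only through its length.

The calculus has three new forms.

```
typed term      in^θ(σ, e)     import e at contract σ
untyped term    out(σ, M)      export M at contract σ
untyped term    mem_π(e)       e behind a membrane
```

Here π is a permutation of the natural numbers. A membrane presents the inner name a to the outside as π(a). Evaluation proceeds inside all three forms. The new values are:

- in^θ(σ, v) and out(σ, V), when σ is an arrow or a ∀;
- the *box* in^θ(?k, v);
- the *token* out(#a, V);
- mem_π(f), when f is a function value.

A function value is a λ, an export at an arrow or ∀, or a membrane around a function value. To shape tests and unsealing, a token looks like a value sealed with an unknown key.

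A source program of H is an F program that may contain terms in(T, e). Here T is a closed type, e is a closed term of U, and the scope is empty.

The *skeleton* of in^θ(σ, e) is e with each maximal typed subterm replaced by a hole. Suppose a position in the skeleton lies under the membranes π₁, …, π_j, outermost first. Its *local scope* is θ∘π₁∘…∘π_j, where a scope is read as a function on indices.

Boxes have abstract types P_k(τ₀, …, τ_{k−1}). The type σ^θ is obtained from σ by replacing #a with θ_a and ?k with P_k(θ|k). The term in^θ(σ, e) has type σ^θ provided that:

- every permutation in its skeleton fixes all a ≥ |θ|; and
- every out(σ′, M) in its skeleton, with local scope φ, has M : σ′^φ.

### 3.2 Reductions

Each language keeps its own reductions, which we call *ordinary steps*. In H, `new` returns the least key above all keys of the enclosing skeleton. Lemma 5 will show that this agrees with a global counter.

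The *monitor steps* follow. In I1 and O1, σ has the form 1, ×, + or μ, and c is a constructor of σ whose fields have contracts σ₁, …, σ_r.

**Imports.** Let ℓ = |θ|.

```
I1  in^θ(σ, c v1 … vr)    ⟶  c in^θ(σ1,v1) … in^θ(σr,vr)
I2  in^θ(∃α.σ, pack v)    ⟶  pack_{P_ℓ(θ)} in^θ(σ[?ℓ/α], v)
I3  in^θ(#a, out(#a,V))   ⟶  V
I4  in^θ(σ → σ′, v) V     ⟶  in^θ(σ′, v out(σ,V))
I5  in^θ(∀α.σ, v) [τ]     ⟶  in^{θτ}(σ[#ℓ/α], v ())
```

**Exports.** Let φ be the local scope of the redex, and let ℓ = |φ|. The note "append" extends the scope of the nearest enclosing import.

```
O1  out(σ, c V1 … Vr)     ⟶  c out(σ1,V1) … out(σr,Vr)
O2  out(∃α.σ, pack_τ V)   ⟶  pack out(σ[#ℓ/α], V)       append τ
O3  out(σ → σ′, V) v      ⟶  out(σ′, V in^φ(σ,v))
O4  out(∀α.σ, V) ()       ⟶  out(σ[?ℓ/α], V [P_ℓ(φ)])
O5  out(?k, in^ψ(?k,v))   ⟶  mem_π(v)          append ψ_k … ψ_{m−1}
```

Rule O5 is the hygienic step. In it m = |ψ|, and

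```
π(a) = a + ℓ − k    if k ≤ a < m
π(a) = a − m + k    if m ≤ a < ℓ + m − k
π(a) = a            otherwise.
```

Names below k are shared between the box and its recipient. The other names of the box move past all current names. If φ′ is the extended local scope and ψ|k = φ|k, then

```
φ′∘π  =  ψ φ_k … φ_{ℓ−1}.                              (1)
```

So v finds itself in an extension of the scope in which it was boxed.

**Membranes.**

```
M1  mem_π(c v1 … vr)      ⟶  c mem_π(v1) … mem_π(vr)
M2  mem_π(out(#a,V))      ⟶  out(#π(a), V)
M3  mem_π(f) v            ⟶  mem_π(f mem_{π⁻¹}(v))
```

A stuck program is *blamed*. For example, a membrane blames a key or sealed value made by the client, since it cannot rename inside such a value. The fault always lies with untyped code, so we omit blame labels.

### 3.3 Examples

In Figure 1, Y becomes ?0. The instantiation `q [1]` creates a scope of length one, in which X is #0. The call `put ()` returns a box containing out(#0, ()). When `get` receives the box, O5 applies with k = 0 and ℓ = m = 1, so π swaps 0 and 1. The token becomes out(#1, ()), and its import at #0 is blamed.

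Typed clients can pass a token through a type of their own in two ways, and both still work.

- The client may obtain #a first and choose its type afterwards. Then a < k, and the token is not renamed.
- The client may store a younger token together with its consumer, as the type ∃X. X × (X → 1) allows. Both come back behind the same membrane, and M3 restores the token's name when the consumer is called.

### 3.4 Soundness

**Lemma 1 (Type safety).** Reduction preserves types. This holds also for terms with free type variables and free typed variables, the latter counting as values. In a well-typed program, every out(σ, V) in evaluation position is a value or a redex. The program gets stuck only in untyped code, or at an import whose value does not fit its contract.

Extend erasure to H by deleting `in`, `out` and `mem`.

**Lemma 2 (Erasure).** Let Q be a well-typed program, possibly containing `err`, whose untyped code is plain.

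1. If Q⇓o then |Q|⇓o, and the ordinary steps of Q are exactly the steps of |Q|.
2. If |Q|⇓o, then Q⇓o or Q is blamed.

**Theorem 1 (Transparency).** Let M : T be closed, and let C be an F program context, possibly containing `err`. Then C[in(T, |M|)]⇓o if and only if C[M]⇓o.

*Proof (sketch).* Both programs have the same erasure, so it is enough to rule out blame. Annotate each ?k with the type S that the erased code would have chosen. Only atoms below k occur in S. The permutation in O5 therefore fixes S, and the untyped side stays well typed. The full proof is in §A.3. ∎

## 4. Typed programs by symbolic execution

We now prove the converse: untyped code gains nothing from being untyped. We execute it symbolically, with the typed values it holds as unknowns, and record the execution as a typed program.

### 4.1 States

The *state* of an import in^θ(σ, e) is the triple s consisting of |θ|, σ and the skeleton of e.

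A state determines the types of its holes. Take distinct type variables ᾱ = α₀ … α_{ℓ−1} as the scope. A hole out(σ′, □) with local scope φ must then have type σ′^φ. Let Γ_s(ᾱ) be the product of these types.

The *generic instance* ⟨s⟩ is the import with scope ᾱ whose holes contain distinct variables x̄ : Γ_s(ᾱ). Every well-typed import in state s is a substitution instance of ⟨s⟩.

Fix a finite set 𝒮 of states of well-typed imports. A term is *small* if all its imports, including nested ones, have states in 𝒮.

### 4.2 The residual program

The residual program is written in F⁺, which extends F by defining the P_k as mutually recursive datatypes. For each state s ∈ 𝒮 of a box in^ψ(?k, v), with |ψ| = m, there is a constructor

```
c_s : ∀α0 … α_{m−1}.  Γ_s(α0 … α_{m−1}) → P_k(α0 … α_{k−1})
```

Each P_k also has a dummy nullary constructor. The variables α_k, …, α_{m−1} are existential, so matching on c_s introduces new type variables for them. Rule O5 does the same to names. This correspondence is the reason that the construction is well typed.

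We define a translation ⟦·⟧ from H to F⁺. A term that is not small translates to Ω. On small terms, ⟦·⟧ commutes with the constructs of F. Let N be an import in state s with scope θ, whose holes contain M̄.

```
N is not a value      ⟦N⟧ = let x̄ = ⟦M̄⟧ in run_s [θ] x̄
N = in^θ(?k, v)       ⟦N⟧ = c_s [θ] ⟦M̄⟧
N = in^θ(σ→σ′, v)     ⟦N⟧ = λy. ⟦ in^θ(σ′, v out(σ,y)) ⟧
N = in^θ(∀α.σ, v)     ⟦N⟧ = Λβ. ⟦ in^{θβ}(σ[#ℓ/α], v ()) ⟧
```

The imports in the last two right-hand sides are not values, so the definition is well founded.

The finitely many functions run_s = Λᾱ. λx̄. B_s are mutually recursive. The body B_s performs one symbolic step of ⟨s⟩.

**(a)** If ⟨s⟩ is a value, then B_s = ⟦⟨s⟩⟧.

**(b)** Suppose that the next redex is out(σ′, x_i), with local scope φ, where σ′ has the form 1, ×, +, μ, ∃ or ?k. Then B_s is a `case` on x_i. The branch for a pattern p is ⟦N_p⟧, where N_p is the reduct of ⟨s⟩[p/x_i].

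At ?k, the pattern c_t binds type variables β̄ and term variables ȳ. It stands for the box in state t with scope (φ|k) β̄ and contents ȳ. The dummy branch is Ω.

**(c)** Otherwise the next step does not depend on x̄. Then B_s = ⟦N′⟧ if ⟨s⟩ ⟶ N′, and B_s = Ω if ⟨s⟩ is stuck.

By Lemma 1, each reduct has the type of ⟨s⟩. That type does not mention variables bound by a pattern. Hence the run_s are well typed, and ⟦·⟧ preserves types.

For Figure 1, the construction takes Y to be a datatype with a constructor of type ∀α. α → Y. The residual `put` applies this constructor. The residual `get` matches on it, obtains a value of a new type, reaches a stuck state and diverges.

**Lemma 3 (Simulation).** Let Q be a small well-typed program, possibly containing `err`.

1. If Q ⟶ Q′ and Q′ is small, then ⟦Q⟧ ⟶⁺ ⟦Q′⟧.
2. If Q is stuck, or steps to a program that is not small, then ⟦Q⟧ diverges.
3. If Q is a value, or has `err` in evaluation position, then the same holds of ⟦Q⟧.

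### 4.3 Removing the datatypes

The P_k need not be expressible with μ, since P_k(ᾱ) may contain P_k(β̄) for existentially bound β̄. Any one terminating run, however, needs only a finite unrolling of these types.

**Lemma 4 (Unrolling).** For each n there is a type-preserving substitution (·)ⁿ from F⁺ to F that leaves F code unchanged and introduces no `err`. For every F⁺ program Q, possibly containing `err`, we have Q⇓o if and only if Qⁿ⇓o for some n.

### 4.4 Full abstraction

**Theorem 2 (Back-translation).** Let T₁, …, T_r be closed types and e₁, …, e_r closed terms of U. There is a family, indexed by j, of closed F terms N₁ʲ : T₁, …, N_rʲ : T_r with the following property. For every F program context C, possibly containing `err`,

```
C[in(T1,e1), …, in(Tr,er)] ⇓ o    ⟺    C[N1ʲ, …, Nrʲ] ⇓ o  for some j.
```

*Proof.* Let j range over pairs (𝒮, n), where 𝒮 contains the states of the r given imports. Put N_iʲ = ⟦in(T_i, e_i)⟧ⁿ. Call the left-hand program Q. The right-hand program is then ⟦Q⟧ⁿ.

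Suppose Q⇓o. Let 𝒮 also contain the finitely many states that occur in this run. Lemma 3 gives ⟦Q⟧⇓o, and Lemma 4 supplies n.

Conversely, suppose ⟦Q⟧ⁿ⇓o. Then ⟦Q⟧⇓o by Lemma 4. By parts 1 and 2 of Lemma 3, the run of Q is finite, stays small and does not get stuck. By part 3, its outcome is o. ∎

The contract and the type therefore describe the same symbolic value.

**Corollary 1.** Let C be an F program context, possibly containing `err`, with a hole of closed type T. Some closed untyped e has C[in(T, e)]⇓o if and only if some closed M : T has C[M]⇓o.

*Proof.* One direction is Theorem 2 and the other is Theorem 1. ∎

In particular, an assertion that no typed component can make fail is also safe from every untyped component.

**Corollary 2.** If M ≃ M′ in F, then no source context of H with its hole in typed code distinguishes M from M′.

*Proof.* Suppose the context terminates with M. By Theorem 2, it still terminates when its imports are replaced by the N_iʲ, for some j. The result is an F context, so it terminates with M′ as well. The N_iʲ do not depend on the surrounding program, so Theorem 2 applies again in the other direction. ∎

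## 5. Implementation

The rules of H consult the enclosing scope, which a wrapper cannot see. We now show that the ages of keys carry enough information to replace it.

### 5.1 Contracts as wrappers

A name is represented by a *word*: a list of keys in which adjacent letters differ. A word is *κ-old* if all its letters are older than κ.

For a key ι, let w* be w without its first letter if that letter is ι, and ιw otherwise. Define

```
flip[ι,κ](w)  =  w     if w or w* is κ-old
                 w*    otherwise.
```

The map w ↦ w* is an involution on words, and the side condition is symmetric in w and w*. So flip[ι,κ] is an involution. It is definable in U, using `older`.

Tokens are sealed with a private key γ. In the code below, a failed pattern match is stuck.

```
W_T = λx. let γ = new in OUT[T] x

OUT[σ] (c x1 … xr)  = c (OUT[σ1] x1) … (OUT[σr] xr)     for 1, ×, +, μ
OUT[∃α.σ] (pack x)  = let α = seal() in pack (OUT[σ] x)
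OUT[σ → σ′] f       = λx. OUT[σ′] (f (IN[σ] x))
OUT[∀α.σ] f         = λ(). let α = own() in OUT[σ] (f ())

seal() = let κ = new in
           ( λx. {(⟨κ⟩, x)}_γ ,
             λ{(w,x)}_γ. if w = ⟨κ⟩ then x else stuck )
own()  = let κ = new in
           ( λx. let ι = new in MEM[ι,κ] x ,  λx. x )

MEM[ι,κ] (c x1 … xr) = c (MEM[ι,κ] x1) … (MEM[ι,κ] xr)
MEM[ι,κ] {(w,x)}_γ   = {(flip[ι,κ](w), x)}_γ
MEM[ι,κ] f           = λx. MEM[ι,κ] (f (MEM[ι,κ] x))    f a function
```

A type variable α is bound to the pair (OUT[α], IN[α]). The clauses for IN are those for OUT, with OUT and IN exchanged and with `seal` and `own` exchanged. At a μ type, the two functions are defined by mutual recursion.

These are essentially the wrappers of Sumii and Pierce with one change. The first component of `own` installs a membrane, where theirs is the identity.

**Lemma 5 (Correspondence).** Let u be a closed value of U, possibly containing keys, and let V : T be a closed value. Then in(T → 1, u) V⇓ if and only if u (W_T |V|) evaluates to (). In that case, each λ of u and of |V| is called equally often in the two runs.

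**Theorem 3 (Fully abstract compilation).** For every closed type T, the wrapper W_T satisfies (W1), (W2) and (W3) in U.

*Proof.* Property (W1) follows from Theorem 1 and Lemma 5. Property (W2) follows from Lemmas 5 and 2, applied to λx. (u x; ()).

For (W3), first note that closed terms of either language are equivalent whenever they agree on termination in all evaluation contexts E, which may contain keys. This is the argument of Mason and Talcott [1991]. A terminating run evaluates finitely many copies of the term in the hole. Replace these copies one at a time, from last to first. Each replacement takes place in an evaluation context.

If M diverges, so does W_T |M|. If M converges, so does W_T |M|, by (W1). We may therefore assume that M and M′ are values.

Suppose M ≃ M′. Given E, put u = λx. (E[x]; ()). By Corollary 2, the programs in(T → 1, u) M and in(T → 1, u) M′ agree on termination. By Lemma 5, so do E[W_T |M|] and E[W_T |M′|].

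Conversely, suppose that an F evaluation context E distinguishes M from M′, and put K = λx. E[x]. By (W1) and (W2), |K| distinguishes their wrapped erasures. ∎

A membrane rejects sealed values whose key is not its own γ. So if a client wants to pass the abstract values of one typed module through another, the two modules should be wrapped together, as a tuple.

### 5.2 Why ages are needed

**Theorem 4.** Let Z = 1 → 1 and

```
T0 = (Z → ∃X. X × (X → Z))  ×  ∀Y. (Z → Y) → (Y → Y → 1) → 1.
```

No wrapper for T₀ satisfies (W1), (W2) and (W3) in U⁻.

*Proof.* Suppose that W does. We leave erasure implicit. Put `skip` = λ_.() and `loop` = λ_.Ω, and define

```
g1  = λz. pack_Z (z, λx.x)
g2  = λz. pack_1 ((), λ_.z)
h   = ΛY. λmk. λp. let y = mk skip in p y y
h_z = ΛY. λmk. λp. let y = mk skip in let y′ = mk z in p y y′
```

Two equivalences hold in F. First, h ≃ h_skip, because repeating a call repeats its result. Second, g₁ ≃ g₂ by representation independence, relating z to () at the abstract type (see Ahmed [2006]).

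Consider the clients

```
p = λ(x,_). λ(_,f). f x ()
K = λ(g,h). case g skip of pack y ⇒ h [X × (X → Z)] (λz. z (); y) p
u = λ(g,h). h () (λz. case g (λ_. z (); ()) of pack y ⇒ y) p
```

The client K is well typed, where X is the type bound by its `case`. The client u is plain.

*Step 1: u (W (g₁, h)) terminates.* The program K (g₁, h) terminates. By (W1), so does K (W (g₁, h)). By (W2), the callback λz. z (); y is called exactly once in this run, say on z₀. In particular z₀ () terminates.

Until that call, y occurs only inside the callback. We can therefore postpone the evaluation of `g skip` until the call. This changes only the order in which keys are generated, and evaluation in U⁻ is invariant under every permutation of keys.

Now delete the callback's call `z ()`, and replace the argument `skip` of g by λ_. z₀ (); (). Both changes only remove or insert a terminating computation whose result is discarded. The resulting run is that of u (W (g₁, h)).

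*Step 2: u (W (g₁, h_loop)) terminates.* By (W3) and h ≃ h_skip, the program u (W (g₁, h_skip)) terminates. The unwrapped program u (g₁, h_skip) calls only the first copy of `skip` in h_skip. By (W2), the wrapped program never calls the second copy either. That copy can therefore be replaced by `loop`.

*Step 3.* By (W3) and g₁ ≃ g₂, the program u (W (g₂, h_loop)) terminates. By (W2), so does u (g₂, h_loop). But in this program `f x` returns the thunk of the second package, which calls `loop`. This is a contradiction. ∎

Step 1 is where ages matter. The client K opens X before choosing Y, while u opens it afterwards. In U⁻ the wrapper cannot tell the difference. In U, the wrapper of §5.1 accepts K and blames u.

## 6. Related work

**Symbolic execution with contracts.** Tobin-Hochstadt and Van Horn [2012] introduced contracts as higher-order symbolic values, building on the monitors of Findler and Felleisen [2002]. Nguyễn et al. [2017] added counterexamples that are complete relative to a first-order solver. Qian et al. [2024] refute semantic types by symbolic execution, and restrict polymorphism to prenex form. Corollary 1 identifies typed unknowns with contracted untyped unknowns at all types of F.

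**Sealing and parametricity.** Sealing is due to Morris [1973]. The wrappers that we modify, and the full abstraction question, come from Pierce and Sumii [2000] and Sumii and Pierce [2004]. Guha et al. [2007] used sealing for contracts. Parametricity theorems for generative sealing were developed by Matthews and Ahmed [2008], Neis et al. [2011] and Ahmed et al. [2017]. Our boundary notation follows Matthews and Findler [2007].

The closest work is that of Devriese et al. [2018, 2022]. They show that several such systems lose System F equivalences. They also trace the loss to seals that outlive the lexical scope of their type variables, and we take this diagnosis from them. Theorem 4 extends their negative result from one compiler to all transparent, erasable wrappers in U⁻. Theorem 3 gives a repair for erased code, and we know of no earlier one. Its target extends the calculus of Sumii and Pierce with shape tests and `older`.

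**Gradual polymorphism.** New et al. [2020] make sealing explicit in the source language. Labrada, Toro and Tanter [2022] keep the syntax of System F and weaken the gradual guarantee. Labrada, Toro, Tanter and Devriese [2022] restrict sealing lexically, using scopes attached to the unknown type. Our untyped code carries no annotations, and scopes are found at run time. We treat boundaries between closed components. We do not provide a dynamic type or a gradual guarantee.

**Back-translation.** Devriese et al. [2016] proved full abstraction for the erasure of simple types, using finite approximations of a universal type. Lemma 4 uses their idea of approximation. Jacobs et al. [2021] embed a language with recursive types, but without polymorphism, fully abstractly into a gradual one. Figure 1 shows why a single universal type is not available here, and we use one datatype per scope instead. Its constructors are typed closures in the sense of Minamide et al. [1996]. Instantiating a type variable by the places that produce its values resembles the testing method of Bernardy et al. [2010].

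**Hygiene and membranes.** Our names are de Bruijn levels, and O5 is the usual shift. Using age to detect escaping type variables is familiar from level-based type inference [Rémy 1992]. Membranes come from object-capability systems [Miller 2006]. The cancelling letters in `flip` follow the marks of hygienic macro expansion [Dybvig et al. 1993].

## 7. Conclusion

Sealing keeps untyped code from inspecting values of abstract type, but it does not keep their names in scope. Renaming younger seals on return supplies the missing discipline. With it, a contract and a System F type admit the same outcomes, and erasure with wrapping is fully abstract. For transparent, erasable wrappers, seals with ages suffice and seals without them do not.

Higher kinds remain open. So does the question whether a wrapper that repeats calls, and so gives up (W2), can manage without ages.

## A. Proofs

Two structural invariants hold of source programs and are preserved by every rule. We count them as part of being well typed.

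- No `in`, `out` or `mem` term has a free untyped variable. In a program, these terms are closed altogether.
- Every hole of a skeleton contains a value, except possibly one in evaluation position.

### A.1 Type safety

*Proof of Lemma 1.* The permutations in a skeleton fix all a ≥ |θ|. Appending to θ therefore appends the same entries to every local scope and changes no existing type σ^φ. We call this *weakening*.

Ordinary typed steps are standard. An ordinary untyped step may copy or substitute a value. Membrane terms have no free untyped variables, so the value stays under the same membranes and keeps its local scope.

For the monitor steps:

- I1, I3, I4, O1, O3 and M1 follow directly from the typing rule for imports.
- I2 and O4 use (σ[?ℓ/α])^θ = σ^θ[P_ℓ(θ)/α].
- I5 and O2 use (σ[#ℓ/α])^{θτ} = σ^θ[τ/α], and weakening.
- In O5 the box has type P_k(φ|k), so ψ|k = φ|k. Equation (1) and weakening show that the holes of v keep their types.
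- In M2, V has type (φ∘π)(a) = φ(π(a)).
- In M3, the argument has local scope φ∘π∘π⁻¹ = φ.

A closed value of type 1, ×, +, μ or ∃ has a matching constructor. One of type P_k(…) is a box at ?k. One of arrow or ∀ type is an abstraction or an import. Hence typed eliminations and exports never get stuck. ∎

### A.2 Erasure

*Proof of Lemma 2.* Erasure maps values to values and evaluation contexts to evaluation contexts. It maps an ordinary step to a single step. Each monitor step leaves the erasure unchanged. This gives part 1. Part 2 follows once we show that there is no infinite sequence of monitor steps.

Call I4, I5, O3, O4 and M3 *calls*, and the other monitor steps *conversions*. Consider `in`, `out` or `mem` applied to a value. By induction on the size of that value, the term becomes a value or gets stuck after finitely many conversions. (Rule O5 continues with a smaller value.) Each such completed conversion lowers the number of non-value subterms outside abstractions and `case` branches. So every sequence of conversions is finite.

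After a call and the conversion of its argument, the next redex is an application. Its operator is a proper subterm of the previous operator. So only finitely many calls occur between ordinary steps. ∎

### A.3 Transparency

*Proof of Theorem 1.* By Lemma 2, it is enough to show that C[in(T, |M|)] is never blamed. We do so with a finer type system.

A *client type* under θ is an F type that may contain atoms #a with a < |θ|. Annotate each atom ?k, and each P_k, with a closed client type S whose atoms are below k. The type σ^θ now maps ?k^S to P_k^S(θ|k), and annotations count in type equality. Let σ° be σ with each ?k^S replaced by S. Let πA be A with each #a replaced by #π(a).

Type untyped terms by the erased rules of F, in a judgment θ ⊢ e : A. The rules for ∀ are:

- λx.e : ∀α.A, if e : A under a fresh α and x : 1;
- e e′ : A[S/α], if e : ∀α.A and e′ : 1.

There are no rules for keys, sealing or shape tests. Add the following rules, for closed terms at closed types:

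```
M : σ^θ          ⟹   θ ⊢ out(σ,M) : σ°
θ∘π ⊢ e : A      ⟹   θ ⊢ mem_π(e) : πA
θ ⊢ e : σ°       ⟹   in^θ(σ,e) : σ^θ
```

The initial program is typable. Weakening holds as in §A.1, and ordinary steps preserve types by the usual substitution lemmas. The typed side of each monitor step is checked as in §A.1. It remains to check the untyped side.

- In I1, I3, I4, O1, O3 and M2, the required types are read off the derivation.
- In I2, the derivation types `pack v` with some witness S. In O4, it instantiates the ∀ with some S. The redex is in evaluation position, so S is closed, and its atoms are below ℓ. Annotate the new ?ℓ and P_ℓ with S. Then (σ[?ℓ^S/α])° = σ°[S/α].
- In I5, instantiate with #ℓ. In O2, use #ℓ as the witness.
- In M1, a witness S of a `pack` becomes πS.
- In M3, the argument has some type πA. Behind the inverse membrane it has type A. At a ∀, an outer instance S becomes the inner instance π⁻¹S.
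- In O5, the redex has client type S and the box has type P_k^S(φ|k). So ψ ⊢ v : S. By (1) and weakening, φ′∘π ⊢ v : S. Hence φ′ ⊢ mem_π(v) : πS. The atoms of S are below k, and π fixes them. So πS = S.

For progress, a closed untyped value of type 1, ×, +, μ or ∃ has a matching constructor. One of type #a is a token named a. One of arrow or ∀ type is a function value, and at a ∀ its argument is (). No key or client-sealed value is typable. So some rule applies to every redex, and the program is never blamed. ∎

### A.4 Simulation

*Proof of Lemma 3.* The translation maps small values to values. It commutes with substitution of types and of small values, because such substitutions change neither skeletons nor which terms are values.

Evaluation contexts with a typed hole are built from F frames and from frames in^θ(σ, E[out(σ′, □)]). By the second structural invariant, a frame of the latter kind translates to

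```
let x̄ = (V1, …, □, …, Vr) in run_s [θ] x̄
```

with values V_i. This is an evaluation context. So each evaluation context 𝓔 translates to an evaluation context ⟦𝓔⟧. Part 3 follows.

Otherwise write Q = 𝓔[R], where R is one of the following:

1. an F redex;
2. a redex of I4 or I5;
3. a non-value import whose holes all contain values.

Since R is not a value, ⟦Q⟧ = ⟦𝓔⟧[⟦R⟧].

Suppose R ⟶ R′. In the first two cases ⟦R⟧ ⟶ ⟦R′⟧, by the definition of the translation and by substitution.

In the third case, R is an instance of some ⟨s⟩, and ⟦R⟧ ⟶⁺ the corresponding instance of B_s. Under clause (c), this instance is ⟦R′⟧. Under clause (b), the `case` selects the branch for the exported value, and that branch is ⟦R′⟧. If the value is a box, the branch exists because Q is small. If R is stuck, clause (c) gives Ω instead.

If R′ is not small, then ⟦R′⟧ = Ω. This proves part 2.

If R′ is small and not a value, then ⟦𝓔⟧[⟦R′⟧] = ⟦𝓔[R′]⟧. If R′ is a small value, some enclosing imports may have become values too. Clause (a) reduces their translations to value form, innermost first. So ⟦𝓔⟧[⟦R′⟧] ⟶* ⟦𝓔[R′]⟧, which proves part 1. ∎

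### A.5 Unrolling

*Proof of Lemma 4.* Mutual polymorphic recursion on terms is definable in F, so only the datatypes need attention. Present each as a type P_k(ᾱ) with maps `roll` and `unroll` from and to

```
R_k(ᾱ) = 1 + Σ_s ∃α_k … α_{m−1}. Γ_s
```

Inside R_k, the arguments of every P are parameters or existential variables of R_k. Define

```
P_k^0 = 1          P_k^{n+1} = R_k[P^n / P]
```

We define coercions downⁿ : Pⁿ⁺¹ → Pⁿ and upⁿ : Pⁿ → Pⁿ⁺¹. Put down⁰ = up⁰ = λx.Ω.

Given downⁿ and upⁿ, extend them to *level-n coercions* between τ[Pⁿ⁺¹] and τ[Pⁿ], for each type τ occurring in some R_k. They are the identity at parameters and at ∀- and ∃-bound variables. They map over the fields of constructors, and over the arguments and results of functions. At μ types they are defined recursively. Let downⁿ⁺¹ and upⁿ⁺¹ be the level-n coercions at R_k.

The substitution (·)ⁿ replaces P, `roll` and `unroll` by Pⁿ, downⁿ and upⁿ. It preserves types.

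We compare Q and Qⁿ after erasure, where `roll` and `unroll` erase to the identity function. Use the minimal solution of

```
D ≅ Σ_c D^arity(c)  +  (D → (D + {err})_⊥)
```

with stuck terms denoting ⊥. Let p₀ = ⊥. Let p_{j+1} apply p_j to each field of a constructor, and to the argument and result of a function. We use two standard facts about this model (see Pitts [1996]):

- *Minimal invariance.* The p_j form a chain whose limit is the identity.
- *Adequacy.* A closed term returns, or aborts, exactly when its denotation says so.

The program Qⁿ is well typed. So its erased coercions meet only values of the expected shape, and its erased type abstractions are applied only to (). Without changing its outcome, we may let each erased coercion return values of other shapes unchanged, and let the coercion at a ∀ pass its argument on.

Every such coercion is ⊑ id. This follows by induction on n and on the type, with fixed-point induction at μ.

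Also, when n ≥ j, p_j lies below downⁿ, upⁿ and all level-n coercions. We prove this by induction on j. The case j = 0 is trivial. For n ≥ j + 1, each of these coercions is the identity, or maps over one layer using coercions of level at least j. By induction those are ⊒ p_j, so the coercion is ⊒ p_{j+1}.

Let q(f) be the denotation of |Q| with f in place of `roll` and `unroll`. The denotation of |Qⁿ| lies between q(p_n) and q(id). By continuity, q(id) = ⊔_n q(p_n). The outcomes () and `err` are finite and maximal, so adequacy gives the result. ∎

### A.6 Correspondence

*Proof of Lemma 5.* We run the two programs side by side, and annotate the H program with the keys that the wrapper generates.

*Annotations.*

- Every scope entry carries a word.
- Every ?k and P_k carries a key κ. The type P_k^κ(θ|k) also records the words of θ|k.
- Every membrane carries a pair (ι, κ). The membranes created by M1 and M3 inherit this pair.

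Below, φ_a denotes the word of an entry. If a membrane has local scope φ, then the name a inside it has the word flip[ι,κ](φ_{π(a)}). We maintain the typing of §A.1, with annotations, and two further invariants.

- **(D1)** The words of each local scope are distinct.
- **(D2)** At each occurrence of ?k^κ with local scope φ, the word φ_a is κ-old exactly when a < k.

*Extending a scope.* Each flip is a bijection. So giving a new entry its word in one local scope determines its word in all local scopes of the same import.

Suppose that the new words are distinct and contain a newly generated key. An existing flip adds or removes only its own ι. The new key therefore occurs in these words in every existing local scope. They differ from all earlier words there, and they are not κ-old for any existing κ. So such an extension preserves (D1) and (D2).

*The rules.* In I5 and O2, `seal` generates a key κ. Give the new entry the word ⟨κ⟩ at the redex. This is an extension of the kind just described.

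In I2 and O4, `own` generates a key κ, with which we annotate ?ℓ. All ℓ words in scope are κ-old, so (D2) holds.

In O5, typing ensures that the box carries the same κ as the export, and that ψ|k = φ|k, words included. The wrapper generates ι. Give the appended entries the words ιψ_k, …, ιψ_{m−1} at the redex. Outside the new membrane, this is again an extension by words containing a new key. Inside it, (D2) for the box and for the export gives

```
flip[ι,κ](φ_a)   = ψ_a      for a < k
flip[ι,κ](ιψ_a)  = ψ_a      for k ≤ a < m
flip[ι,κ](φ_b)   = ιφ_b     for k ≤ b < ℓ.
```

So the local scope of v is ψ extended by distinct words containing ι. The invariants hold in v as well.

In M2, flip carries the token's inner word to its outer word. In M3, the argument lies under two equal flips and keeps its local scope. Both facts hold because flip is an involution. The remaining rules change no local scope.

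*Translation.* Translate an annotated term to U by erasing types and setting

```
in^θ(σ,e)  ↦  IN[σ] e
out(σ,M)   ↦  OUT[σ] M
mem_π(e)   ↦  MEM[ι,κ] e
```

Here #a is interpreted as the `seal` pair for its local word, and ?k^κ as the `own` pair for κ. If the H term is a value, the application on the right reaches a value in finitely many steps without generating keys. We identify it with that value.

Rules I1–I5, O1–O5 and M1–M3 now each correspond to one clause of §5.1, and each takes at least one step of U. By (D1), the word test in `seal` succeeds exactly when I3 applies. A blamed import or membrane is a failed match.

Ordinary steps translate to themselves. The keys of the wrapper occur only inside its closures and inside values sealed with γ, so client code never obtains them. Shape tests and unsealing therefore see tokens and functions just as they do in H.

*The client's keys.* It remains to reconcile the two meanings of `new`. A *region* is a maximal part of a skeleton that is not divided by a membrane. Every key operation involves keys of a single region.

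Reduction may copy or split regions. It never merges the keys of two regions: constructors and tokens cross a membrane without keys, functions stay behind it, and O5 puts the contents of a box behind a new membrane.

We therefore relate the client keys of the two runs by one strictly increasing map per region. Key operations respect these maps. A new key exceeds all keys of its region in both runs, so the map extends.

The two runs thus agree on termination, on getting stuck, and on every call of a λ of u or |V|. Finally, in(T → 1, u) V steps to in(1, u out(T, V)), which translates to IN[1] (u (OUT[T] |V|)). This terminates exactly when u (W_T |V|) evaluates to (). ∎
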